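# Bayesian Survival Analysis by Exact Likelihood Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Castillo and van der Pas on Bayesian inference under right censoring. For a Haar prior with Laplace coefficients on the log-hazard, it provides a Donsker-type Bernstein–von Mises theorem for the cumulative hazard and the minimax supremum-norm rate for the hazard, however small the Hölder exponent. One data-dependent translation of the log-hazard computes the posterior Laplace transform, up to an error controlled by a variation norm, and both conclusions follow from this formula. The proof needs no preliminary contraction rate, entropy bound or multiscale space. Exact likelihood shifts also give their theorems for general priors and for Gamma histograms, under weaker assumptions.

## 1. Introduction

Piecewise constant hazards are a standard tool in the Bayesian analysis of censored lifetimes. Their posteriors are easy to sample, and they produce credible bands for whole curves. To read these as confidence bands, one needs a functional Bernstein–von Mises (BvM) theorem in which the number of pieces grows with the sample size.

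Castillo and van der Pas [9, Theorem 1] proved such a theorem for a non-conjugate prior, together with the optimal supremum-norm rate for the hazard. Their proof first obtains a Hellinger rate by testing and converts it to an $L^1$ rate. It then bounds the remainders of a local asymptotic normality (LAN) expansion by bracketing entropy, improves a supremum-norm bound by iteration, proves a BvM theorem in a multiscale space, and integrates. We replace this chain by one identity.

Earlier functional results rest on conjugacy; see Hjort [11] for Beta process priors and Kim and Lee [13] for the BvM theorem. Ning and Castillo [16] carry the method of [9] to the Cox model. Translating the parameter and studying posterior Laplace transforms are techniques developed in [5, 8, 17], and [8] applies them to density histograms. The use of many Laplace transforms at once comes from [6, 7]. Recently Rosa [18] proved BvM theorems for real functionals in white noise and histogram density models by an infinitesimal version of the translation argument, which also exploits exact score identities. The Poisson form of the histogram likelihood is due to [12, 14]. It serves in [9] for sampling, and [9] also measures translations by their variation when treating Markov priors.

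The new step is the choice of translation. Let $m$ be the observed fraction of individuals at risk, averaged over each bin. To study $\sqrt n\int b\lambda$, we translate the log-hazard by
$$\log\Big(1-\frac{b}{\sqrt n\,m}\Big).$$
The log-likelihood then changes by exactly $\sqrt n\int b\lambda$ plus a term free of $\lambda$. This holds on the whole parameter space, so the posterior need not be localised. Since $m$ is monotone, the translation has small variation and hardly changes the prior.

Section 2 describes the model and Section 3 states the main theorem. Section 4 states results for other priors, and Section 5 is a discussion. Section 6 contains the entire proof of the main theorem and can be read directly after Section 3. The results of Section 4 are proved in Section 7. Theorems 1–5 are numbered like the theorems of [9] that they contain. No result of [9] is used.

## 2. The right-censoring model

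Let $T$ be an event time with hazard $\lambda_0=e^{r_0}$, and let $T^c$ be an independent censoring time. The data $X$ consist of $n$ independent copies $(Y_i,\delta_i)$ of $Y=T\wedge T^c$ and $\delta=\mathbf 1\{T\le T^c\}$. Their law is denoted by $P_0$. Follow-up ends at time $1$, and we assume throughout:

**(M)** The hazard $\lambda_0$ is continuous on $[0,1]$, with $0<c_1\le\lambda_0\le c_2$. The variable $T^c$ takes values in $[0,1]$, has a bounded density on $[0,1)$ and has an atom at $1$.

The lower bound on the censoring density imposed in [9] is not needed. Under **(M)**, the function $M_0(u)=P_0(Y\ge u)$ is Lipschitz on $[0,1]$, $M_0(1)>0$, and $P_0(\delta=1,Y\in du)=\lambda_0(u)M_0(u)\,du$. Set
$$N_n(A)=\frac1n\sum_{i=1}^n\delta_i\mathbf 1\{Y_i\in A\},\qquad M_n(u)=\frac1n\sum_{i=1}^n\mathbf 1\{Y_i\ge u\}.$$
The log-likelihood of a hazard $\lambda=e^r$ is
$$\ell_n(r)=n\int r\,dN_n-n\int M_ne^r. \tag{1}$$
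We write $\Lambda(t)=\int_0^t\lambda$, and $\hat\Lambda_n(t)=\int_{(0,t]}dN_n/M_n$ for the Nelson–Aalen estimator. Let $G_{\Lambda_0}(t)=W(U_0(t))$, where $W$ is Brownian motion and $U_0(t)=\int_0^t\lambda_0/M_0$. We use two classical facts about the data.

- **(F1)** $P_0(\|M_n-M_0\|_\infty>x)\le2e^{-2nx^2}$ for $x>0$. This is the Dvoretzky–Kiefer–Wolfowitz inequality [15].
- **(F2)** $\sqrt n(\hat\Lambda_n-\Lambda_0)$ converges weakly in $\mathcal D[0,1]$ to the continuous process $G_{\Lambda_0}$ [1, Theorem IV.1.2].

*Notation.* Integrals are over $[0,1]$ unless indicated, and $\langle f,g\rangle=\int fg$. The spaces $\mathcal C[0,1]$ and $\mathcal D[0,1]$ of continuous and càdlàg functions carry the supremum norm. The bounded Lipschitz distance between laws on a metric space $\mathcal S$ is $\mathcal B_{\mathcal S}$. The class $\mathcal H(\beta,D)$ consists of the functions whose $p$-th derivative is $(\beta-p)$-Hölder with constant $D$, where $p$ is the largest integer below $\beta$. Constants $C$, and those implicit in $\lesssim$, do not depend on $n$ or on the data. We always take $n$ large, and use outer probability where necessary.

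## 3. Prior distributions and the main theorem

### 3.1. Priors on the log-hazard

Let $(\psi_{lk})$ be the Haar basis, with the constant function at level $l=-1$. For a cut-off $L=L_n$, let $\mathcal V_L$ be the span of the levels $l\le L$, and let $P_L$ be the orthogonal projection onto it. Put $K=2^{L+1}$. Then $\mathcal V_L$ is the space of histograms on the bins $I_j=((j-1)/K,j/K]$, $1\le j\le K$, and $P_L$ averages over each bin. The height of a histogram $f$ on $I_j$ is written $f_j$.

We assume that, for some $\nu>0$,
$$n^{\nu}\le K\le n^{1-\nu}. \tag{2}$$
All cut-offs considered in [9] satisfy (2). Define
$$\eta_n=\sqrt{\frac{K\log n}{n}},\qquad \varepsilon_{n,\beta}=\eta_n+K^{-\beta}. \tag{3}$$
The *Haar–Laplace prior* is the law of
$$r=\sum_{l\le L}\sum_k\sigma_l\,\xi_{lk}\,\psi_{lk},\qquad \sigma_l\gtrsim2^{-l/2}, \tag{4}$$
where the $\xi_{lk}$ are independent standard Laplace variables. This includes both scalings of [9], namely $\sigma_l=1$ and $\sigma_l=2^{-l/2}$. Posterior probabilities, expectations and laws are written $\Pi[\cdot\mid X]$, $E[\cdot\mid X]$ and $\mathcal L(\cdot\mid X)$.

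### 3.2. The main theorem

**Theorem 1.** *Let $r_0\in\mathcal H(\beta,D)$ with $\beta,D>0$, and let $\Pi$ be the Haar–Laplace prior.*

*(i) If $\sqrt n\,K^{-1-(\beta\wedge1)}\to0$, then*
$$\mathcal B_{\mathcal D[0,1]}\Big(\mathcal L\big(\sqrt n(\Lambda-\hat\Lambda_n)\mid X\big),\ \mathcal L(G_{\Lambda_0})\Big)=o_{P_0}(1).$$
*In particular, this holds for every $\beta>0$ when $K\asymp n^{1/2}$ or $K\asymp(n/\log n)^{1/2}$.*

*(ii) For a large enough constant $C$,*
$$\Pi\big[\|\lambda-\lambda_0\|_\infty>C\varepsilon_{n,\beta\wedge1}\mid X\big]=o_{P_0}(1).$$
*In particular, if $\beta\le1$ and $K\asymp(n/\log n)^{1/(2\beta+1)}$, the rate is $(\log n/n)^{\beta/(2\beta+1)}$.*

The two particular cases form Theorem 1 of [9], where an arbitrary diverging sequence stands in place of the constant $C$.

## 4. Results for general priors

In Sections 4.1–4.3, $(\psi_{lk})$ is either the Haar basis or a boundary-corrected (CDV) wavelet basis [10], with the coarsest scaling functions at level $-1$. We keep the notation $\mathcal V_L$, $P_L$, $K$, $I_j$ and condition (2). The prior on $r$ is any distribution on $\mathcal V_L$.

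Fix measurable sets $A_n$ with $\Pi[A_n\mid X]=1+o_{P_0}(1)$. For a bounded function $b$, put
$$a_b=P_L(b/M_0),\qquad \rho_n(t,b)=E\big[\mathbf 1_{A_n}\,e^{\ell_n(r-ta_b/\sqrt n)-\ell_n(r)}\mid X\big]. \tag{5}$$
Thus $\rho_n$ is the ratio of integrals that appears in the conditions of [9]. Also set
$$W_n(a)=\sqrt n\Big(\int a\,dN_n-\int aM_n\lambda_0\Big),\qquad Z(b)=\sqrt n\,\langle b,\lambda-\lambda_0\rangle-W_n(b/M_0).$$

### 4.1. Linear functionals of the hazard

We use the labels of [9] for the following conditions.

- **(P1)** $A_n\subset\{\|\lambda-\lambda_0\|_1\le\varepsilon_n\}$ for some $\varepsilon_n\to0$.
- **(B)** $\sqrt n\,\varepsilon_n\|b/M_0-a_b\|_\infty\to0$.
- **(Q)** $\rho_n(t,b)=1+o_{P_0}(1)$ for every real $t$.

**Theorem 2.** *Let $b$ be fixed and bounded, and let $v_b=\int b^2\lambda_0/M_0$. Under **(P1)**, **(B)** and **(Q)**,*
$$\mathcal B_{\mathbb R}\big(\mathcal L(Z(b)\mid X),\,\mathcal N(0,v_b)\big)=o_{P_0}(1).$$

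Efficient estimators of $\langle b,\lambda_0\rangle$ equal $\langle b,\lambda_0\rangle+W_n(b/M_0)/\sqrt n+o_{P_0}(n^{-1/2})$. Any of them may therefore serve as the centering.

### 4.2. Multiscale and Donsker theorems

Two more conditions are needed.

- **(P2)** $\Pi[\|\lambda-\lambda_0\|_\infty\le\zeta_n\mid X]=1+o_{P_0}(1)$ for some $\zeta_n\to0$.
- **(T)** For some constant $C_1$, with probability tending to one, $\rho_n(t,\psi_{lk})\le e^{C_1(1+t^2)}$ for all $|t|\le\log n$, all $l\le L$ and all $k$.

Let $w_l>0$ satisfy $w_l/\sqrt l\to\infty$. Following [7], $\mathcal M_0(w)$ is the space of arrays $(x_{lk})$ with $\max_k|x_{lk}|/w_l\to0$, normed by $\sup_{l,k}|x_{lk}|/w_l$. Functions are identified with their wavelet coefficients. Let $\mathbb Z$ be the centred Gaussian array with covariances $\int\psi_{lk}\psi_{l'k'}\lambda_0/M_0$, and define
$$T_n=P_L\lambda_0+\frac1{\sqrt n}\sum_{l\le L}\sum_kW_n(\psi_{lk}/M_0)\,\psi_{lk},\qquad \mathbb T_n(t)=\int_0^tT_n.$$

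**Theorem 3.** *Assume **(P1)**, **(P2)** and **(T)**, and assume **(Q)** for every finite linear combination $b$ of basis functions.*

*(i) If $\sqrt n\,\varepsilon_n/K=o(\min_{l\le L}2^{-l/2}w_l)$, then*
$$\mathcal B_{\mathcal M_0(w)}\big(\mathcal L(\sqrt n(P_L\lambda-T_n)\mid X),\,\mathcal L(\mathbb Z)\big)=o_{P_0}(1).$$

*(ii) For the Haar basis, if $\sqrt n\,\varepsilon_n/K=o(L^{-2})$, then*
$$\mathcal B_{\mathcal C[0,1]}\big(\mathcal L(\sqrt n(\Lambda-\mathbb T_n)\mid X),\,\mathcal L(G_{\Lambda_0})\big)=o_{P_0}(1).$$

Part (ii) contains Theorem 3 of [9], which requires $O(L^{-3})$. Part (i) is the multiscale theorem [9, Theorem 6] for histogram priors and for projected posteriors.

### 4.3. Contraction in the supremum norm

**Theorem 4.** *Let $r_0\in\mathcal H(\beta,D)$. Take either the Haar basis and $0<\beta\le1$, or any $\beta>0$ and a sufficiently regular CDV basis. Under **(T)**, for a large enough constant $C$,*
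$$\Pi\big[\|\lambda-\lambda_0\|_\infty>C\varepsilon_{n,\beta}\mid X\big]=o_{P_0}(1).$$
*The same holds with $P_L\lambda$ in place of $\lambda$.*

The restriction $\beta\le1$ for Haar is the approximation limit of histograms and is implicit in [9]. Theorem 4 of [9] additionally assumes an $L^1$ rate. For the unprojected CDV posterior, it also requires $\beta>1/2$ and a cut-off tuned to a regularity above $1/2$.

### 4.4. Application to Gamma histograms

Fix $\alpha_0,\beta_0,\alpha>0$. Under the *independent Gamma prior*, the heights $\lambda_1,\dots,\lambda_K$ are i.i.d. Gamma with shape $\alpha_0$ and rate $\beta_0$. Under the *dependent Gamma prior* [2], $\lambda_1$ has this law and, given the preceding heights, $\lambda_j$ is Gamma with shape $\alpha$ and rate $\alpha/\lambda_{j-1}$.

**Theorem 5.** *Let $r_0\in\mathcal H(\beta,D)$ with $0<\beta\le1$. Let $\Pi$ be the dependent Gamma prior, or the independent one with $K=o(\sqrt n)$. Then the two displayed conclusions of Theorem 1 hold, the first provided $\sqrt nK^{-1-\beta}\to0$. If $K\asymp(n/\log n)^{1/(2\beta+1)}$, the conclusion of Theorem 3(i) also holds, for every $w$ as above.*

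Theorem 5 of [9] concerns this last cut-off with $\beta>1/2$, for which all the conditions on $K$ are met.

## 5. Discussion

The proof of Theorem 1 uses the translation identity, Bernstein's inequality, Kolmogorov's tightness criterion, and facts (F1) and (F2), neither of which concerns a posterior. Its two conclusions are obtained independently from the same bound on integrals over intervals. Smoothness of $\lambda_0$ enters only through deterministic approximation errors, which explains why no minimal regularity is required.

The simplification relies on the exact form (1) of the likelihood. The LAN method of [9] is designed to transfer to models that lack this form, and we make no such claim. We also do not revisit the supplementary results of [9] on further examples of priors, on the minimax lower bound, or on the multiscale limit of the unprojected CDV posterior.

## 6. Proof of Theorem 1

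If $\beta>1$, then $r_0$ is Lipschitz. We may therefore assume $\beta\le1$. Both $\lambda_0$ and $\lambda_0M_0$ are then $\beta$-Hölder.

### 6.1. Likelihood and prior

Define histograms $m=P_LM_n$ and $d$, where $d_j=KN_n(I_j)$. For $r\in\mathcal V_L$, formula (1) becomes
$$\ell_n(r)=n\int(r\,d-e^r\,m). \tag{6}$$

The count $nN_n(I_j)$ is binomial with mean $n\int_{I_j}\lambda_0M_0\le c_2n/K$. For $C$ large, Bernstein's inequality gives
$$P_0\big(|d_j-E_0d_j|>C\eta_n\big)\le2\exp\Big(-\frac{C^2\log n}{2c_2+C\eta_n}\Big)\le2n^{-2}.$$
A union bound, (F1) and the Hölder bounds show that, for $C$ large, the event
$$\Omega_n=\big\{\|m-M_0\|_\infty+\|d-\lambda_0M_0\|_\infty\le C\varepsilon_{n,\beta}\big\}$$
has probability tending to one. We work on $\Omega_n$ from now on. With $c=M_0(1)/2$ and $\hat\lambda=d/m$, we have
$$c\le m\le1,\qquad\|\hat\lambda-\lambda_0\|_\infty\lesssim\varepsilon_{n,\beta}. \tag{7}$$

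The prior has a Lebesgue density on $\mathcal V_L$ proportional to $e^{-V}$, where $V$ is the norm
$$V(r)=\sum_{l\le L}\sum_k\sigma_l^{-1}|\langle r,\psi_{lk}\rangle|.$$
For a histogram $a$, set $\|a\|_{BV}=\|a\|_\infty+\sum_{j<K}|a_{j+1}-a_j|$. This norm is submultiplicative.

For $l\ge0$, the function $\psi_{lk}$ has mean zero and $L^1$ norm $2^{-l/2}$. Hence $|\langle a,\psi_{lk}\rangle|$ is at most $2^{-l/2}$ times the oscillation of $a$ on the support of $\psi_{lk}$. At a given level these supports are disjoint, so $\sum_k|\langle a,\psi_{lk}\rangle|\le2^{-l/2}\|a\|_{BV}$. This bound also holds for $l=-1$. Summing over levels,
$$V(a)\lesssim(\log n)\,\|a\|_{BV}. \tag{8}$$

### 6.2. The posterior Laplace transform

**Proposition 1.** *On $\Omega_n$, every histogram $b$ with $\|b\|_\infty\le c\sqrt n/2$ satisfies*
$$\Big|\log E\big[e^{\sqrt n\langle b,\lambda-\hat\lambda\rangle}\mid X\big]-\frac12\int\frac{b^2\hat\lambda}{m}\Big|\lesssim\frac{\|b\|_{BV}}{\sqrt n}\big(\log n+\|b\|_2^2\big). \tag{9}$$

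*Proof.* Put $u=b/(\sqrt n\,m)$ and $a=\log(1-u)$. Both are histograms, and $|u|\le1/2$. Since $e^a-1=-u$, formula (6) gives, for every $r\in\mathcal V_L$,
$$\ell_n(r+a)-\ell_n(r)=\sqrt n\,\langle b,\lambda-\hat\lambda\rangle+n\langle d,a+u\rangle. \tag{10}$$
Given the data, $a$ is a fixed vector. Lebesgue measure is translation invariant, so
$$E\big[e^{\ell_n(r+a)-\ell_n(r)}\mid X\big]=\frac{\int_{\mathcal V_L}e^{\ell_n(r)-V(r-a)}\,dr}{\int_{\mathcal V_L}e^{\ell_n(r)-V(r)}\,dr}.$$
By the triangle inequality for $V$, this ratio lies between $e^{-V(a)}$ and $e^{V(a)}$. Thus the logarithm in (9) is within $V(a)$ of
$$-n\big\langle d,\,u+\log(1-u)\big\rangle=\Big(\frac12+O(\|u\|_\infty)\Big)\int\frac{b^2\hat\lambda}{m}.$$
By (7), the $O(\|u\|_\infty)$ term contributes $O(\|b\|_\infty\|b\|_2^2/\sqrt n)$.

It remains to bound $V(a)$. The function $M_n$ is nonincreasing, hence so is $m$, and $\|1/m\|_{BV}\le2/c$. The map $x\mapsto\log(1-x)$ vanishes at $0$ and is $2$-Lipschitz on $[-1/2,1/2]$. Therefore
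$$\|a\|_{BV}\le2\|u\|_{BV}\le\frac{4\|b\|_{BV}}{c\sqrt n},$$
and (8) completes the proof. ∎

For an interval $J\subset[0,1]$ of length $|J|>0$, let $b_J=P_L\mathbf 1_J/\sqrt{|J|}$. Then
$$\|b_J\|_2\le1,\qquad 0\le b_J\le\frac{1\wedge(K|J|)}{\sqrt{|J|}}\le\sqrt K.$$
The heights of $b_J$ first increase and then decrease, so $\|b_J\|_{BV}\le3\sqrt K$. For $|t|\le\sqrt{\log n}$, Proposition 1 applies to $tb_J$, and its error term tends to zero by (2). Since $\lambda-\hat\lambda$ is a histogram, we obtain, uniformly in $J$,
$$E\Big[\exp\Big(t\sqrt{\frac n{|J|}}\int_J(\lambda-\hat\lambda)\Big)\,\Big|\,X\Big]\le e^{C(1+t^2)},\qquad|t|\le\sqrt{\log n}. \tag{11}$$

### 6.3. Proof of part (ii)

Take $J=I_j$ and $t=\pm\sqrt{\log n}$ in (11). Markov's inequality gives
$$\Pi\big[|\lambda_j-\hat\lambda_j|>(C+2)\eta_n\mid X\big]\le2e^Cn^{-2}.$$
Sum over the $K\le n$ bins and use (7). ∎

### 6.4. Proof of part (i)

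*The Gaussian limit.* Let $H(t)=\sqrt n\int_0^t(\lambda-\hat\lambda)$, and fix any sequence of data sets, the $n$-th lying in $\Omega_n$. Taking the parameter in (11) equal to $\pm1$ yields
$$E\big[|H(t)-H(s)|^4\mid X\big]\lesssim|t-s|^2.$$
Since $H(0)=0$, the posterior laws of $H$ are tight in $\mathcal C[0,1]$, by Kolmogorov's criterion [4, Theorem 12.3].

For a fixed finite sum $f=\sum_i\theta_i\mathbf 1_{[0,t_i]}$, we have $\sum_i\theta_iH(t_i)=\sqrt n\langle P_Lf,\lambda-\hat\lambda\rangle$. Moreover, $\|P_Lf\|_{BV}\le2\sum_i|\theta_i|$, $P_Lf\to f$ in $L^2$, and $\hat\lambda/m\to\lambda_0/M_0$ uniformly. Proposition 1 gives
$$\log E\big[e^{\sum_i\theta_iH(t_i)}\mid X\big]\to\frac12\int\frac{f^2\lambda_0}{M_0}=\frac12\operatorname{Var}\Big(\sum_i\theta_iG_{\Lambda_0}(t_i)\Big).$$
So the finite-dimensional laws converge to those of $G_{\Lambda_0}$. The sequence of data sets was arbitrary, and hence
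$$\sup_{X\in\Omega_n}\mathcal B_{\mathcal C[0,1]}\big(\mathcal L(H\mid X),\mathcal L(G_{\Lambda_0})\big)\to0. \tag{12}$$

*The centering.* Let $\bar\Lambda$ be the linear interpolant of $\hat\Lambda_n$ on the grid $\{j/K\}$, with slope $s_j$ on $I_j$. The difference $\Delta=\hat\Lambda_n-\bar\Lambda$ vanishes on the grid. Since $dN_n=M_n\,d\hat\Lambda_n$,
$$\frac{m_j(\hat\lambda_j-s_j)}K=\int_{I_j}M_n\,d\Delta=\frac1n\sum_{i=1}^n\int_{I_j}\mathbf 1\{u\le Y_i\}\,d\Delta(u)=\frac1n\sum_{i:\,Y_i\in I_j}\Delta(Y_i).$$
Summing absolute values over $j$ gives $\|\hat\lambda-\bar\Lambda'\|_1\le\|\Delta\|_\infty/c$. Therefore
$$\sup_t\Big|\int_0^t\hat\lambda-\hat\Lambda_n(t)\Big|\le(1+1/c)\,\|\Delta\|_\infty.$$

Now $\Delta$ is the sum of the interpolation errors of $\Lambda_0$ and of $\hat\Lambda_n-\Lambda_0$. The first is $O(K^{-1-\beta})$, because $\lambda_0$ is $\beta$-Hölder, and this is $o(n^{-1/2})$ by assumption. The second is at most the largest oscillation of $\hat\Lambda_n-\Lambda_0$ over an interval of length $1/K$. This is $o_{P_0}(n^{-1/2})$, because the limit in (F2) is continuous.

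Thus $\sqrt n(\Lambda-\hat\Lambda_n)$ differs from $H$ by a function that depends only on the data and has supremum norm $o_{P_0}(1)$. Together with (12), this proves part (i). ∎

## 7. Proofs of Theorems 2–5

### 7.1. Preliminaries

We use the following standard properties of both bases [10]. Level $l$ has $O(2^l)$ functions. They are bounded by $O(2^{l/2})$ and supported in intervals of length $O(2^{-l})$ with bounded overlap. The kernel of $P_L$ is $O(K)$ and vanishes for $|x-y|>C/K$, and $P_L1=1$. Under the regularity assumptions of Theorem 4, $\|f-P_Lf\|_\infty\lesssim K^{-\beta}$ for $f=r_0$ and $f=\lambda_0$.

The kernel bound shows that $P_L$ is uniformly bounded on $L^\infty$, and that
$$|P_L(hf)(x)-h(x)P_Lf(x)|\lesssim\|f\|_\infty\sup_{|y-x|\le C/K}|h(y)-h(x)|. \tag{13}$$

The variable $\sqrt n\,W_n(a)$ is the sum of the centred i.i.d. terms $\delta_ia(Y_i)-\int_0^{Y_i}a\lambda_0$. These are $O(\|a\|_\infty)$ and have variance $O(\|a\|_2^2)$. We put $\kappa_n=\|M_n-M_0\|_\infty$, which is $O_{P_0}(n^{-1/2})$ by (F1).

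Conditions **(Q)** and **(T)** prescribe the translation, but its effect can still be read exactly from (1):
$$\ell_n(r-a/\sqrt n)-\ell_n(r)=S(a)-R(a),\qquad S(a)=\sqrt n\Big(\int aM_n\lambda-\int a\,dN_n\Big). \tag{14}$$
Here, for $\|a\|_\infty\le\sqrt n$,
$$R(a)=n\int M_n\lambda\Big(e^{-a/\sqrt n}-1+\frac a{\sqrt n}\Big)=\Big(\frac12+O\Big(\frac{\|a\|_\infty}{\sqrt n}\Big)\Big)\int M_n\lambda a^2. \tag{15}$$
Since $S(a)+W_n(a)=\sqrt n\langle M_na,\lambda-\lambda_0\rangle$, we have
$$\sqrt n\langle b,\lambda-\lambda_0\rangle=S(a_b)+W_n(a_b)+B(b),\qquad B(b)=\sqrt n\langle b-M_na_b,\lambda-\lambda_0\rangle. \tag{16}$$
Writing $b-M_na_b=M_0(b/M_0-a_b)+(M_0-M_n)a_b$ gives
$$\|b-M_na_b\|_\infty\lesssim\|b/M_0-a_b\|_\infty+\kappa_n\|b\|_\infty. \tag{17}$$

Now take $b=\psi_{lk}$ with $l\le L$, and write $a_{lk}$ for $a_b$. Both $\psi_{lk}$ and $a_{lk}$ vanish outside a union $J_{lk}$ of bins of total length $O(2^{-l})$. As $1/M_0$ is Lipschitz, (13) gives
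$$\|a_{lk}\|_\infty\lesssim2^{l/2},\qquad\|a_{lk}-\psi_{lk}/M_0\|_\infty\lesssim2^{l/2}/K. \tag{18}$$
Hence, by (17),
$$|B(\psi_{lk})|\lesssim\sqrt n\,2^{l/2}(K^{-1}+\kappa_n)\int_{J_{lk}}|\lambda-\lambda_0|. \tag{19}$$

Define $\|f\|_*=\max_jK\int_{I_j}|f|$, so that $\int_{J_{lk}}|f|\lesssim2^{-l}\|f\|_*$. By (15) and (18), $R(ta_{lk})\lesssim t^2\|\lambda\|_*$ for $|t|\le\log n$. On the event in **(T)**, for a large enough constant $C$,
$$\Pi\big[A_n\cap\{|S(a_{lk})|>Ct(1+\|\lambda\|_*)\}\mid X\big]\le2e^{-2t^2},\qquad1\le t\le\log n. \tag{20}$$
Indeed, on the set in (20), the quantity (14) exceeds $(2C_1+2)t^2$ for one of the choices $a=\pm ta_{lk}$. Markov's inequality and **(T)** then give the bound.

### 7.2. Proof of Theorem 2

The functions $a_b$ are uniformly bounded and converge to $b/M_0$ in $L^2$. In particular, $W_n(a_b-b/M_0)=o_{P_0}(1)$. By **(P1)**, **(B)** and (17), uniformly on $A_n$,
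$$B(b)=o_{P_0}(1),\qquad\int M_n\lambda a_b^2=v_b+o_{P_0}(1).$$
For fixed $t$, (14)–(16) now show that the exponent in (5) equals $tZ(b)-t^2v_b/2+o_{P_0}(1)$, uniformly on $A_n$. Condition **(Q)** therefore gives
$$E\big[e^{tZ(b)}\mid X,A_n\big]\to e^{t^2v_b/2}\quad\text{in probability.}$$
Every subsequence has a further subsequence along which this holds almost surely for all rational $t$, and this implies weak convergence to $\mathcal N(0,v_b)$. Conditioning on $A_n$ changes the posterior by $o_{P_0}(1)$ in total variation. ∎

### 7.3. Proof of Theorem 3

(i) We use the truncation argument of [7]. The coefficients of $\sqrt n(P_L\lambda-T_n)$ vanish for $l>L$. For $l\le L$, by (16), they are
$$Z(\psi_{lk})=S(a_{lk})+W_n(a_{lk}-\psi_{lk}/M_0)+B(\psi_{lk}).$$
By (18), each middle term has variance $O(K^{-2})$. There are $O(K)$ of them, so their maximum modulus is $o_{P_0}(1)$.

On $A_n\cap\{\|\lambda-\lambda_0\|_\infty\le\zeta_n\}$, the norm $\|\lambda\|_*$ is bounded, and (19) gives, uniformly in $l\le L$ and $k$,
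$$|B(\psi_{lk})|\lesssim2^{l/2}\sqrt n\,\varepsilon_n/K+\sqrt n\,\kappa_n\zeta_n=w_l\cdot o_{P_0}(1).$$
Fix $l_0\ge1$ and apply (20) with $t=\sqrt l$ for $l_0<l\le L$. Outside a set of posterior probability $O(\sum_{l>l_0}2^le^{-2l})+o_{P_0}(1)$,
$$\max_{l_0<l\le L}\max_k\frac{|Z(\psi_{lk})|}{w_l}\le C\sup_{l>l_0}\frac{\sqrt l}{w_l}+o_{P_0}(1).$$
The coordinates of $\mathbb Z$ have bounded variances, so the Gaussian tail bound gives the same estimate for $\mathbb Z$ over all $l>l_0$. In particular, $\mathbb Z\in\mathcal M_0(w)$ almost surely.

Truncation at level $l_0$ therefore moves each of the two laws, in bounded Lipschitz distance, by $o_{P_0}(1)$ plus a quantity that vanishes as $l_0\to\infty$. It remains to compare the truncated laws. For fixed $b\in\mathcal V_{l_0}$, (13) gives $\|b/M_0-a_b\|_\infty\lesssim1/K$. Since $\sqrt n\,\varepsilon_n/K\to0$, condition **(B)** holds. Theorem 2 and the Cramér–Wold device finish the proof.

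(ii) For the Haar basis, $P_L\lambda=\lambda$. Apply (i) with $w_l=2^{l/2}/(l+2)^2$. Since $\sup_t\sum_k|\int_0^t\psi_{lk}|\le2^{-l/2}$ and $\sum_l2^{-l/2}w_l<\infty$, the map
$$x\mapsto\sum_{l,k}x_{lk}\int_0^{\,\cdot}\psi_{lk}$$
is linear and bounded from $\mathcal M_0(w)$ to $\mathcal C[0,1]$. It sends $\sqrt n(\lambda-T_n)$ to $\sqrt n(\Lambda-\mathbb T_n)$. It sends $\mathbb Z$ to a centred Gaussian process with covariance
$$\lim_{l\to\infty}\int(P_l\mathbf 1_{[0,s]})(P_l\mathbf 1_{[0,t]})\frac{\lambda_0}{M_0}=U_0(s\wedge t),$$
which is that of $G_{\Lambda_0}$. ∎

### 7.4. Proof of Theorem 4

The next lemma recovers $\lambda$ from its projection, and is immediate for the Haar basis. The positive test function in (a) is in the spirit of [20]. Part (b) is a supremum-norm inversion of the moment map of an exponential family; compare [3, 19].

**Lemma 1.** *Under the regularity assumptions of Theorem 4, let $\lambda=e^r$ with $r\in\mathcal V_L$, and put $x=\|P_L(\lambda-\lambda_0)\|_\infty$.*

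*(a) We have $\|\lambda\|_*\lesssim1+x$.*

*(b) There is a constant $x_0>0$ such that $x\le x_0$ implies $\|\lambda-\lambda_0\|_\infty\lesssim x+K^{-\beta}$.*

*Proof.* (a) Fix $j$ and let $\phi(u)=e^{-\theta|Ku-j|}$. By (13) with $f=1$, we have $|P_L\phi-\phi|\lesssim(e^{C\theta}-1)\phi$. So $P_L\phi\ge\phi/2$ for a small fixed $\theta>0$. As $\lambda\ge0$,
$$e^{-\theta}\int_{I_j}\lambda\le\langle\phi,\lambda\rangle\le2\langle P_L\phi,\lambda\rangle=2\langle\phi,P_L\lambda\rangle\le\frac4{\theta K}\|P_L\lambda\|_\infty\lesssim\frac{1+x}K.$$

(b) Define $\Phi u=P_L(\lambda_0u)$ for $u\in\mathcal V_L$. By (13), $\|\Phi u-\lambda_0u\|_\infty=o(1)\|u\|_\infty$. Hence $\Phi$ is invertible on $\mathcal V_L$, with $\|\Phi^{-1}\|\le2/c_1$ for the supremum norm. Consider the continuous map
$$F(u)=u-\Phi^{-1}P_L\big(e^{P_Lr_0+u}-\lambda\big)=\Phi^{-1}P_L\Big[(\lambda-\lambda_0)-\big(e^{P_Lr_0+u}-\lambda_0-\lambda_0u\big)\Big].$$
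Put $y=x+K^{-\beta}$. Since $e^{P_Lr_0}=\lambda_0(1+O(K^{-\beta}))$, there is $C_2\ge1$ such that
$$\|F(u)\|_\infty\le C_2\big(y+\|u\|_\infty^2\big)\qquad\text{for }\|u\|_\infty\le1.$$
If $y\le1/(4C_2^2)$, then $F$ maps the ball of radius $2C_2y$ in $\mathcal V_L$ into itself. Brouwer's theorem gives a fixed point $u$ in this ball.

The function $s=P_Lr_0+u$ satisfies $P_Le^s=P_Le^r$. Since $s-r\in\mathcal V_L$, it follows that $\int(e^s-e^r)(s-r)=0$, which forces $s=r$. Thus $\|r-r_0\|_\infty\lesssim y$, and (b) follows. ∎

*Proof of Theorem 4.* By Bernstein's inequality and (F1), with probability tending to one,
$$\max_{l\le L,\,k}|W_n(a_{lk})|\le C\sqrt{\log n},\qquad\kappa_n\le n^{-1/4}.$$
Apply (20) with $t=\sqrt{\log n}$ and take a union bound. By (16) and (19), on a set of posterior probability $1-o_{P_0}(1)$, for all $l\le L$ and all $k$,
$$|\langle\lambda-\lambda_0,\psi_{lk}\rangle|\lesssim\sqrt{\frac{\log n}n}\,(1+\|\lambda\|_*)+2^{-l/2}\big(K^{-1}+n^{-1/4}\big)\|\lambda-\lambda_0\|_*.$$
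Multiply by $2^{l/2}$, sum over $l\le L$, and use $\|\lambda\|_*\le c_2+\|\lambda-\lambda_0\|_*$. This gives
$$x=\|P_L(\lambda-\lambda_0)\|_\infty\le C\eta_n+o(1)\,\|\lambda-\lambda_0\|_*, \tag{21}$$
where the $o(1)$ is deterministic.

By Lemma 1(a), $x\le o(1)(1+x)$, so $x=o(1)$. Lemma 1(b) then applies and gives
$$\|\lambda-\lambda_0\|_*\le\|\lambda-\lambda_0\|_\infty\lesssim x+K^{-\beta}.$$
Inserting this in (21) yields $x\lesssim\varepsilon_{n,\beta}$, and hence $\|\lambda-\lambda_0\|_\infty\lesssim\varepsilon_{n,\beta}$. Finally, $\|P_L\lambda-\lambda_0\|_\infty\lesssim x+K^{-\beta}$. ∎

### 7.5. Proof of Theorem 5

We work on the event $\Omega_n$ of Section 6.1. The log-heights have density proportional to $e^{-V}$, where, in the independent and dependent cases respectively,
$$V(r)=\sum_jv_0(r_j),\qquad V(r)=v_0(r_1)+\sum_{j\ge2}v(r_j-r_{j-1}).$$
The functions $v_0(x)=\beta_0e^x-\alpha_0x$ and $v(x)=\alpha(e^x-x)$ are convex. For every histogram $a$ and measurable $A\subset\mathcal V_L$, translation gives
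$$E\big[\mathbf 1_A\,e^{\ell_n(r+a)-\ell_n(r)-V(r+a)+V(r)}\mid X\big]=\Pi[A+a\mid X]. \tag{22}$$

*The heights are bounded.* Let $q>\|r_0\|_\infty$ be a large constant. Apply (22) with
$$A=\{r_j=\max_ir_i>q\},\ a=-\mathbf 1_{I_j},\qquad\text{or}\qquad A=\{r_j=\min_ir_i<-q\},\ a=\mathbf 1_{I_j}.$$
At most two terms of $V$ change. In each, a nonnegative argument decreases by one or a nonpositive argument increases by one. By convexity, $V(r+a)-V(r)\le C$ on $A$. By (6), the log-likelihood increases in the two cases by
$$\frac{nm_j}K\big((1-e^{-1})\lambda_j-\hat\lambda_j\big)\qquad\text{and}\qquad\frac{nm_j}K\big(\hat\lambda_j-(e-1)\lambda_j\big).$$
For $q$ large, (7) shows that each is at least $c'n/K$ on the corresponding set, with $c'>0$. Hence $\Pi[\|r\|_\infty>q\mid X]\le2Ke^{C-c'n/K}\to0$.

*The conclusions of Theorem 1.* Now let $A=\{\|r\|_\infty\le q+1\}$. For $r\in A$ and $\|a\|_\infty\le1$, we have $|V(r+a)-V(r)|\lesssim\omega(a)$, where $\omega(a)=K\|a\|_2$ in the independent case and $\omega(a)=\|a\|_{BV}$ in the dependent case. Also $A+a\supset\{\|r\|_\infty\le q\}$. So (22) yields
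$$\log E\big[e^{\ell_n(r+a)-\ell_n(r)}\mid X,A\big]=O(\omega(a))+o(1).$$
This replaces the only step of Proposition 1 that involves the prior. For $a=\log(1-b/(\sqrt n\,m))$, we have $\omega(a)=o(1)|t|$ when $b=tb_J$, uniformly in $J$, and $\omega(a)=o(1)$ when $b=P_Lf$ as in Section 6.4. In the independent case this uses $K=o(\sqrt n)$. Thus (11) and Sections 6.3–6.4 apply to the posterior conditioned on $A$, which is within $o(1)$ of the posterior in total variation.

*The multiscale limit.* Let $C$ be the constant in the supremum-norm rate just proved. Take $\varepsilon_n=\zeta_n=2C\varepsilon_{n,\beta}$ and $A_n=\{\|\lambda-\lambda_0\|_\infty\le\varepsilon_n\}\subset A$. Then **(P1)** and **(P2)** hold.

For $b\in\mathcal V_L$ we have $a_b=b\,P_L(1/M_0)$, and the second factor is bounded and monotone. Put $a=-ta_b/\sqrt n$. For $b=\psi_{lk}$, we get $\omega(a)=o(1)|t|$ uniformly, so (22) gives **(T)**.

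For fixed $b$ and $t$, we get $\omega(a)=o(1)$ and $\|a\|_\infty=o(\varepsilon_n)$. Hence $A_n+a\supset\{\|\lambda-\lambda_0\|_\infty\le\varepsilon_n/2\}$, and (22) gives **(Q)**.

Finally, for the stated cut-off, $\sqrt n\,\varepsilon_n/K\asymp\sqrt L\,2^{-L/2}$. This is $o(\min_{l\le L}2^{-l/2}w_l)$ because $w_l/\sqrt l\to\infty$. Theorem 3(i) applies. ∎
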